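\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{An integral test for reflected backward SPDEs\\ with space-mean dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reflected backward stochastic heat equations on a bounded domain $D$, with Dirichlet condition and zero barrier, whose driver depends on the mean $\overline Z$ of the martingale integrand over balls of radius $\theta$. Agram, Hilbert and {\O}ksendal proved well-posedness for Lipschitz drivers. We determine how far the Lipschitz condition in $\overline Z$ can be relaxed for bounded terminal values. Let $2\theta<\diam D$, and let $g\ge0$ be convex and regularly varying of index $q\in[1,2)$, with $g(0)=0$. Then the equation with driver $g(|\overline Z|)$ has a bounded solution for every bounded nonnegative terminal value if and only if $\int^\infty r\,g(r)^{-2}dr=\infty$. Thus growth of order $r\sqrt{\log r}$ is allowed, but no larger power of the logarithm is. For $g(r)=r^q$, $1<q<2$, we find the exact order of the worst-case lifespan. When $\theta\ge\diam D$, every $g$ of the above class is allowed.
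\end{abstract}

\section{Introduction}

Our point of departure is the harvesting model of Agram \textit{et al} \cite{AHO,AHMO}. The lake is a bounded, connected Lipschitz domain $D\subset\R^d$, and the density of fish under a harvesting effort $\xi$ follows
\[
du(t,x)=\Big[\frac12\Delta u(t,x)+\alpha\overline u(t,x)\Big]dt+\beta\overline u(t,x)dB(t)-\lambda_0\xi(dt,x).
\]
The bar denotes the \emph{space-mean}
\begin{equation}\label{G}
\overline\varphi(x)=G\varphi(x)=\frac1V\int_{D\cap K(x)}\varphi(y)dy,
\end{equation}
where $K(x)$ is the open ball of radius $\theta$ about $x$ and $V$ is its volume.

Since the noise acts on $\overline u$, the adjoint equation involves the space-mean of its own martingale integrand. One is thus led to the following \emph{reflected backward SPDE} (BSPDE), which we write for the Dirichlet operator $A=\frac12\Delta$ and the barrier $0$:
\begin{equation}\label{eq}
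\left\{
\begin{array}{l}
dY(t,x)=-AY(t,x)dt-F(t,x,Y(t,x),\overline Y(t,x),Z(t,x),\overline Z(t,x))dt\\
\qquad\qquad\quad+Z(t,x)dB(t)-\eta(dt,x);\quad t\in(0,T),\\
Y(t,x)\ge0,\qquad \int_0^T\int_DY(t,x)\eta(dt,x)dx=0,\\
Y(T,x)=\phi(x).
\end{array}
\right.
\end{equation}
By Theorem 4.2 in \cite{AHO}, this equation has a unique solution when $F$ is Lipschitz.

Without the space-mean, the Lipschitz condition is far from necessary. For bounded data, quadratic growth in $Z$ is allowed both for scalar backward SDEs (Kobylanski \cite{K}) and for BSPDEs (Du and Chen \cite{DC}). The operator $G$ is a positive, symmetric and smoothing contraction, so one might expect that quadratic growth in $\overline Z$ is allowed too.

We show that much less is true. Suppose that
\begin{equation}\label{geo}
\text{for every }x\in\overline D\text{ there is }y\in D\text{ with }|x-y|>\theta.
\end{equation}
This holds whenever $2\theta<\diam D$. Let $g\ge0$ be convex and regularly varying of index $q\in[1,2)$, with $g(0)=0$. Then \eqref{eq} with $F=g(|\overline Z|)$ has a bounded solution for all bounded $\phi\ge0$ \emph{if and only if}
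\begin{equation}\label{test}
\int^\infty\frac{r\,dr}{g(r)^2}=\infty
\end{equation}
(Theorem \ref{main}). Here boundedness refers to the $L^2(D)$-norm. When \eqref{test} fails, there is a counterexample for every $T>0$, and its terminal value takes finitely many values, all in $C_c^\infty(D)$. Some condition on $\theta$ is needed, because for $\theta\ge\diam D$ every such $g$ is allowed (Theorem \ref{global}).

\begin{remark}
{\rm The closest earlier results concern finite systems of backward SDEs. The growth $|z|\sqrt{\log|z|}$ appears in the existence theorems of Bahlali \cite{B} and Bahlali \textit{et al} \cite{BEH}. Our sufficient condition is an integral version of this for reflected BSPDEs with bounded data. Subquadratic systems are solvable for short times, and globally under additional structure; see Cheridito and Nam \cite{CN} and Fan \textit{et al} \cite{FHT}. Frei and dos Reis \cite{FR} gave a triangular system of two equations, with quadratic growth, which has no solution.

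The main contribution here is the necessity of \eqref{test}. It concerns a single scalar equation, it reaches down to the logarithmic scale, and it holds for each driver in the class. In particular the coupling is prescribed by \eqref{G} and cannot be designed. We know of no earlier nonexistence result for space-mean BSPDEs with subquadratic drivers.}
\end{remark}

\noindent To construct the counterexamples we follow the set of values $Y(0)$ that can be reached from a finite set of terminal profiles, in the spirit of Soner and Touzi \cite{ST}. At large amplitude these sets give rise to a convex set which is almost invariant under $(y+v,y-v)\mapsto y+t|Gv|^q$ for small $t$. The key point is that, for suitable profiles, such a set has infinite width in every direction. This is proved in the last section.

\section{The solvability problem}

Let $B$ be an $m$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Let $H=L^2(D)$, with norm $\|\cdot\|$ and positive cone $H_+$, and let $W=W_0^{1,2}(D)$. The norm of $C(\overline D)$ is $\|\cdot\|_\infty$. We use the same symbols for $\R^m$-valued functions. We denote by $P_t$ the semigroup of $A$, and by $Q_j$ the orthogonal projection onto its first $j$ eigenfunctions.

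The operator $G$ is a self-adjoint contraction of $H$, and
\[
\|G\varphi\|_\infty\le V^{-1}\|\varphi\|_{L^1},\qquad\|G\varphi\|_\infty\le V^{-1/2}\|\varphi\|,\qquad\min_{\overline D}G1>0.
\]
The map $x\mapsto\one_{K(x)}$ is continuous from $\overline D$ to $H$. Hence $G:H\to C(\overline D)$ and $G:L^1(D)\to H$ are compact, and
\begin{equation}\label{comp}
\lim_{j\to\infty}\|G(I-Q_j)\|_{H\to C(\overline D)}=0,\qquad\lim_{t\to0}\|G(I-P_t)\|_{H\to C(\overline D)}=0.
\end{equation}

\begin{definition}
A \emph{solution} of \eqref{eq} is a progressively measurable triple $(Y,Z,\eta)$ which satisfies \eqref{eq} in $W^*$, such that $Y$ is continuous in $H$,
\[
\E\Big[\sup_{t\le T}\|Y(t)\|^2+\int_0^T\big(\|Y(t)\|_W^2+\|Z(t)\|^2\big)dt\Big]<\infty,
\]
and $\eta(t)=\int_0^t\dot\eta(s)ds$ with $0\le\dot\eta\in L^1(0,T;H)$ a.s. The solution is \emph{bounded} if $\sup_t\|Y(t)\|\in L^\infty(\Omega)$. An $\mathcal F_T$-measurable terminal value $\phi$ is \emph{bounded} if $\|\phi\|\in L^\infty(\Omega)$.
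\end{definition}

We assume that $F$ is deterministic and measurable, that $F^0=F(\cdot,\cdot,0,0,0,0)$ belongs to $L^2((0,T)\times D)$, and that
\begin{align}\label{lip}
&|F(t,x,y,\overline y,z,\overline z)-F(t,x,y',\overline y',z',\overline z')|\nonumber\\
&\qquad\le C\big(|y-y'|+|\overline y-\overline y'|+|z-z'|\big)+\ell(|\overline z|\vee|\overline z'|)\,|\overline z-\overline z'|.
\end{align}
Here the \emph{modulus} $\ell$ is continuous and nondecreasing, and $1\le\ell(r)\le C(1+r)^a$ for some $a\in(0,1)$. A deterministic barrier $L\in L^2(0,T;W)$ with $\partial_tL,\Delta L\in L^2((0,T)\times D)$ reduces to this setting by passing to $Y-L$.

We use the following form of Theorem 4.2 in \cite{AHO}; see also {\O}ksendal \textit{et al} \cite{OSZ}. \emph{If $\ell$ is bounded, $\phi\ge0$ and $\E\|\phi\|^2<\infty$, then \eqref{eq} has a unique solution, and $\E\int_0^T\|\dot\eta\|^2dt<\infty$.} The last property is obtained in the proof given there.

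\begin{problem}
For which drivers with unbounded modulus does \eqref{eq} have a bounded solution for every bounded $\phi\ge0$?
\end{problem}

\subsection{A sufficient growth condition}

Fix a bounded $\phi\ge0$. For $n\ge1$, let $F_n$ be the driver obtained by projecting $\overline z$ onto the ball of radius $n$, and put $F_\infty=F$. For $n<\infty$ the driver $F_n$ is Lipschitz. Its solution $(Y^n,Z^n,\eta^n)$ is bounded, by the It\^o formula for $\exp(ct)\|Y^n(t)\|^2$ with $c=c(n)$ large.

Put $\lambda(r)=C+\ell(V^{-1/2}r)$. Along any solution we have
\[
\|F_n\|\le\|F^0(t)\|+2C\|Y\|+\lambda(\|Z\|)\|Z\|.
\]
For $u\ge1$ and $r\ge0$,
\[
2u\lambda(r)r\le\tfrac12r^2+2u^2\lambda\big(Cu^{1/(1-a)}\big)^2.
\]
Indeed, this is clear if $r\ge4u\lambda(r)$. Otherwise $r\le Cu^{1/(1-a)}$, and it follows from Young's inequality.

Consider a bounded solution with driver $F_n$, $n\le\infty$, and let $u(t)=1\vee\operatorname{ess\,sup}\sup_{s\ge t}\|Y(s)\|$. Since $\langle Y,\dot\eta\rangle=0$, the It\^o formula gives
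\begin{equation}\label{energy}
\|Y(t)\|^2+\frac12\E_t\int_t^T\|Z\|^2ds\le u(T)^2+\int_0^T\|F^0\|^2ds+C\int_t^Tu^2\lambda\big(Cu^{1/(1-a)}\big)^2ds,
\end{equation}
where $C$ does not depend on $n$, $T$ or $\phi$.

\begin{lemma}\label{trunc}
Equation \eqref{eq} has at most one bounded solution. It has one if $\sup_t\|Y^n(t)\|$ is bounded in $L^\infty(\Omega)$ uniformly in $n$.
\end{lemma}

\dproof
Let $(Y,Z,\eta)$ and $(Y',Z',\eta')$ be bounded solutions with drivers $F_n$ and $F_{n'}$, where $n\le n'\le\infty$. The constants below may depend on a common bound for $Y$ and $Y'$, but not on $n,n'$.

By \eqref{energy} we have $\E_t\int_t^T\|Z\|^2ds\le C$. Hence $\E(\int_0^T\|Z\|^2ds)^k\le k!\,C^k$ for all $k$, and the same holds for $Z'$. As $\lambda(r)=o(r)$, the weight
\[
\Gamma(t)=\exp\int_0^t\big(C+2\lambda(\|Z\|\vee\|Z'\|)^2\big)ds
\]
has moments of all orders, bounded independently of $n,n'$. Along $(Y',Z')$ we have
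\[
\|F_n-F_{n'}\|\le\lambda(\|Z'\|)\|Z'\|\one_{\{\|Z'\|>nV^{1/2}\}}\le Cn^{a-1}\|Z'\|^2.
\]
Moreover $\langle Y-Y',\dot\eta-\dot\eta'\rangle\le0$. The It\^o formula for $\Gamma\|Y-Y'\|^2$ and the Burkholder inequality now yield
\begin{equation}\label{cauchy}
\E\Big[\sup_t\|Y-Y'\|^2+\int_0^T\big(\|Y-Y'\|_W^2+\|Z-Z'\|^2\big)dt\Big]\le Cn^{a-1}.
\end{equation}
Taking $n=n'=\infty$ proves uniqueness.

Under the uniform bound, \eqref{cauchy} shows that $(Y^n,Z^n)$ has a limit $(Y,Z)$, with $Y$ bounded and nonnegative. By \eqref{lip} the drivers converge in $L^1(dt\times d\mathbb P;H)$.

It remains to control $\eta^n$. The mild form of the equation is
\[
Y^n(t)=\E_t\Big[P_hY^n(t+h)+\int_t^{t+h}P_{s-t}(F_n+\dot\eta^n)(s)ds\Big].
\]
Pair this with $\dot\eta^n(t)\ge0$. The left side gives $0$, and the first term on the right gives a nonnegative number. Dividing by $h$ and letting $h\to0$, we get $\langle\dot\eta^n,F_n+\dot\eta^n\rangle\le0$ a.e. Thus $\|\dot\eta^n\|\le\|F_n\|$.

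It follows that $\dot\eta^n$ is bounded in $L^{2/(1+a)}(dt\times d\mathbb P;H)$, so a subsequence has a weak limit $\dot\eta\ge0$. Since $Y^n\to Y$ strongly in the dual space, $\E\int_0^T\langle Y,\dot\eta\rangle dt=0$. Hence $(Y,Z,\eta)$ solves \eqref{eq}.
\fproof

\begin{theorem}[Sufficient condition]\label{suff}
Let $\theta>0$ be arbitrary, and suppose that the modulus in \eqref{lip} satisfies
\begin{equation}\label{osg}
\int_1^\infty\frac{dr}{r\,\ell(r)^2}=\infty.
\end{equation}
Then \eqref{eq} has a unique bounded solution for every $T>0$ and every bounded $\phi\ge0$.
\end{theorem}

\dproof
The right side of \eqref{energy} also bounds $u(t)^2$. By \eqref{osg} and a change of variable,
\[
\int_1^\infty\frac{du}{u\,\lambda(Cu^{1/(1-a)})^2}=\infty.
\]
Bihari's inequality therefore bounds $u(0)$ uniformly in $n$, and Lemma \ref{trunc} applies.
\fproof

\subsection{A necessary growth condition}

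For $1\le q<2$, let $\mathcal G_q$ be the set of convex functions $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ which are regularly varying of index $q$, that is,
\[
g_R(r):=\frac{g(Rr)}{g(R)}\longrightarrow r^q\quad\text{as }R\to\infty,\text{ for all }r>0.
\]
In this subsection we assume \eqref{geo}, and we fix $g\in\mathcal G_q$ for which the integral in \eqref{test} converges. Then $g(R)/R$ increases to infinity, and
\[
\eps(R):=\frac{R^2}{g(R)^2}\downarrow0,\qquad M(R):=\frac{R^2}{g(R)}\to\infty.
\]

The convergence of $g_R$ is locally uniform on $[0,\infty)$, by monotonicity. For fixed $q'\in(q,2)$ and large $R$, Potter's bound \cite[Theorem 1.5.6]{BGT} gives $g_R(r)\le2r^{q'}$ for all $r\ge1$. By convexity $g_R'(r)\le g_R(2r)/r$, and the right side is nondecreasing in $r$. Hence there are numbers $\delta_R\to0$ such that
\begin{equation}\label{gR}
|g_R(r)-r^q|\le\delta_R(1+r^2),\qquad0\le g_R'(r)\le4r^{q-1}+\delta_R(1+r)\quad\text{a.e.}
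\end{equation}

Consider the equation without reflection and its rescaled version:
\begin{align}
dY&=-\big[AY+g(|GZ|)\big]dt+ZdB,\label{free}\\
dY&=-\big[\eps(R)AY+g_R(|GZ|)\big]dt+ZdB.\label{freeR}
\end{align}
For a finite set $S\subset H$, let $\mathcal R_\tau(S)$ be the set of all values $Y(0)$ of bounded solutions of \eqref{free} on $[0,\tau]$ with $Y(\tau)\in S$ a.s. Define $\mathcal R^R_\tau(S)$ in the same way from \eqref{freeR}. These sets have the following properties:
\begin{description}
\item[(R1)] $0\in\mathcal R_\tau(\{0\})$ and $\mathcal R_\tau(y+S)=P_\tau y+\mathcal R_\tau(S)$.
\item[(R2)] $\mathcal R_\tau(S)\subset P_\tau(\conv S)+H_+$.
\item[(R3)] If $S'\subset\mathcal R_\tau(S)$ is finite, then $\mathcal R_{\tau'}(S')\subset\mathcal R_{\tau+\tau'}(S)$.
\item[(R4)] $\mathcal R_{\eps(R)\tau}(M(R)S)=M(R)\mathcal R^R_\tau(S)$.
\end{description}
Property (R1) holds because the driver does not depend on $Y$, and (R2) follows from the mild form and $g\ge0$. For (R3), on each event $\{Y(\tau')=y\}$ we continue with a solution that starts at $y$ and is driven by $B(\tau'+\cdot)-B(\tau')$. Property (R4) is Brownian scaling, under which $Z$ is multiplied by $M(R)\eps(R)^{-1/2}=R$. The first three properties also hold for $\mathcal R^R$, with $P_{\eps(R)\tau}$ in place of $P_\tau$.

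We first compute the effect of choosing between two profiles at random. The proof is a contraction argument in BMO norms, as in Tevzadze \cite{T} and \cite{CN}. It is important that the error is controlled by $\|Gv\|$ rather than by $\|v\|$.

\begin{lemma}\label{mix}
There are constants $c_q,\kappa_0,C_1>0$, depending only on $D,\theta,q$, with the following property. Let $R_k\to\infty$, $\eps_k=\eps(R_k)$, $y_k\in H$, and let $v_k\to v$ weakly in $H$. Let $b>\|Gv\|$ and $h>0$, and suppose that $\sigma=h^{1-q/2}$ satisfies $\sigma b^{q-1}\le\kappa_0$. Then for large $k$ there are $J_k\in H$ such that
\[
P_{\eps_kh}y_k+J_k\in\mathcal R_h^{R_k}(\{y_k+v_k,\,y_k-v_k\}),
\]
and $J_k$ converges in $H$ to a limit $J$ with $\big\|J-c_q\sigma|Gv|^q\big\|\le C_1\sigma^2b^{2q-1}$.
\end{lemma}

\dproof
For a process $\xi\ge0$ on $[0,h]$, put
\[
[\xi]_r=\sup_{t\le h}\Big\|\E_t\int_t^h\xi(s)^rds\Big\|_{L^\infty(\Omega)}^{1/r}.
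\]
H\"older's inequality gives
\begin{equation}\label{hold}
[\xi^{q-1}\xi']_1\le\sigma[\xi]_2^{q-1}[\xi']_2.
\end{equation}
Let $\mathcal L$ be the Banach space of progressively measurable $H$-valued processes $f$ with finite norm $\|f\|_{\mathcal L}=[\|f\|]_1$.

For $f\in\mathcal L$ and $\eps\ge0$, the equation $dY=-(\eps AY+f)dt+ZdB$, $Y(h)=0$, is solved by $Y(t)=\E_t\int_t^hP_{\eps(s-t)}f(s)ds$. We write $Z=\mathcal Z_\eps f$. By this formula and the It\^o formula,
\begin{equation}\label{lin}
\|Y(t)\|\le\|f\|_{\mathcal L},\qquad[\|\mathcal Z_\eps f\|]_2\le\sqrt2\,\|f\|_{\mathcal L}.
\end{equation}
The process $Q_jY$ solves the equation with $\eps=0$ and source $Q_jf+\eps AQ_jY$. Hence
\[
[\|Q_j(\mathcal Z_\eps-\mathcal Z_0)f\|]_2\le\sqrt2\,\eps h\|AQ_j\|\,\|f\|_{\mathcal L}.
\]
Together with \eqref{comp} and \eqref{lin}, this gives
\begin{equation}\label{opconv}
\lim_{\eps\to0}\ \sup_{\|f\|_{\mathcal L}\le1}[\|G(\mathcal Z_\eps-\mathcal Z_0)f\|_\infty]_2=0.
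\end{equation}

Write $\operatorname{sgn}B_1(h)=\int_0^h\zeta\,dB$. Then $[|\zeta|]_2\le1$, and by scaling $\E\int_0^h|\zeta|^qdt=c_q\sigma$ for a constant $c_q>0$. Put $w=Gv$ and
\begin{align*}
U_k(f)&=(GP_{\eps_k(h-t)}v_k)\zeta+G\mathcal Z_{\eps_k}f,&\Phi_k(f)&=g_{R_k}(|U_k(f)|),\\
U(f)&=w\zeta+G\mathcal Z_0f,&\Phi(f)&=|U(f)|^q.
\end{align*}
A fixed point $f_k\in\mathcal L$ of $\Phi_k$ gives a bounded solution of \eqref{freeR} with terminal value $y_k+v_k\operatorname{sgn}B_1(h)$. Its initial value is $P_{\eps_kh}y_k+J_k$, where $J_k=\E\int_0^hP_{\eps_kt}f_k(t)dt$.

Let $\kappa=\sigma b^{q-1}\le\kappa_0\le1$. Let $\mathcal B$ be the closed ball in $\mathcal L$ with centre $f^0=|w|^q|\zeta|^q$ and radius $\kappa b$. The constants $C$ below depend only on $D,\theta,q$.

By the scalar version of \eqref{lin}, we have $\mathcal Z_0f^0=|w|^q\zeta'$, where $\zeta'$ does not depend on $x$ and $[|\zeta'|]_2\le\sqrt2\sigma$. Also $\|G|w|^q\|_\infty\le Cb^q$. Therefore, for $f\in\mathcal B$,
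\[
[\|U(f)-w\zeta\|_\infty]_2\le C\kappa b,\qquad[\|U(f)\|]_2\le Cb.
\]
We combine these bounds with \eqref{hold}, \eqref{lin} and the inequality
\[
\big\||u|^q-|u'|^q\big\|\le C(\|u\|+\|u'\|)^{q-1}\|u-u'\|_\infty.
\]
For $f,f'\in\mathcal B$ this yields
\begin{equation}\label{contr}
\|\Phi(f)-f^0\|_{\mathcal L}\le C\kappa^2b,\qquad\|\Phi(f)-\Phi(f')\|_{\mathcal L}\le C\kappa\|f-f'\|_{\mathcal L}.
\end{equation}

Since $Gv_k\to w$ uniformly, \eqref{comp} and \eqref{opconv} show that $[\|U_k(f)-U(f)\|_\infty]_2\to0$ uniformly on $\mathcal B$. The first part of \eqref{gR} then gives $\Phi_k\to\Phi$ uniformly on $\mathcal B$. The second part shows that $\Phi_k$ has Lipschitz constant at most $C\kappa+o(1)$ on $\mathcal B$.

Choose $\kappa_0$ with $C\kappa_0\le1/4$. Then $\Phi$, and $\Phi_k$ for large $k$, map $\mathcal B$ into itself with Lipschitz constant at most $1/2$. The fixed points $f_k$ converge in $\mathcal L$ to the fixed point $f$ of $\Phi$. Hence $J_k\to J=\E\int_0^hf\,dt$, and the bound on $J$ follows from \eqref{contr}.
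\fproof

The next result is deterministic. Its proof is given in Section 4.

\begin{theorem}\label{convex}
Assume \eqref{geo} and let $1\le q<2$. There are $\varphi_1,\dots,\varphi_p\in H$ and $0<\rho<\|\varphi_1\|$ such that the following holds. Call $S=\{0,v_1,\dots,v_p\}$ a \emph{frame} if $\|v_i-\varphi_i\|\le\rho$ for all $i$. Let $S$ be a frame, and let $\mathcal K$ be a closed convex set with $S\subset\mathcal K\subset\conv S+H_+$. Suppose that, for some $c_0,C_0>0$,
\begin{equation}\label{stabK}
\dist\big(y+t|Gv|^q,\mathcal K\big)\le C_0t^2\|Gv\|^{2q-1}
\end{equation}
whenever $y\pm v\in\mathcal K$, $t>0$ and $t\|Gv\|^{q-1}<c_0$ (with $0^0=1$). Then $\mathcal K-\mathcal K$ is dense in $H$.
\end{theorem}

It allows us to enlarge a frame by a fixed factor in bounded rescaled time.

\begin{lemma}\label{amp}
There are $\tau_*,R_*<\infty$ such that, for every $R\ge R_*$ and every frame $S$, we can find $\tau\le\tau_*$, $y\in H$ and a frame $S'$ with $y+6S'\subset\mathcal R^R_\tau(S)$.
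\end{lemma}

\dproof
If not, there are $R_k\ge k$ and frames $S^k$ for which the conclusion fails for all $\tau\le k$. Passing to a subsequence, we may assume that the elements of $S^k$ converge weakly to those of a frame $S$.

Let $\mathcal K_0$ be the set of all $y\in H$ for which there are a time $\tau\ge0$ and, for large $k$, points $y^k\in\mathcal R_\tau^{R_k}(S^k)$ such that
\begin{equation}\label{att}
y^k\to y\ \text{ weakly},\qquad\limsup_k\|y^k-y\|\le2\rho.
\end{equation}
Let $\mathcal K$ be the closure of $\mathcal K_0$. We have $S\subset\mathcal K\subset\conv S+H_+$, by (R2).

Condition \eqref{att} is preserved when $y^k$ is replaced by $P_{t_k}y^k$ with $t_k\to0$. By (R1) and (R3), the time $\tau$ may therefore be increased. In particular, finitely many points of $\mathcal K_0$ admit a common $\tau$.

Let $y\pm v\in\mathcal K_0$, with approximating sequences $y_k\pm v_k$ at a common time. The midpoints $y_k$ satisfy \eqref{att}. Since $J_k\to J$ in norm, Lemma \ref{mix} and (R3) give $y+J\in\mathcal K_0$. Put $t=c_q\sigma$, pass to the closure, and then let $b\downarrow\|Gv\|$. This proves \eqref{stabK} with $c_0=c_q\kappa_0$. Letting $t\to0$, we see that $\mathcal K$ contains midpoints, so it is convex.

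By Theorem \ref{convex} there are $u_i,u_i'\in\mathcal K$ with $\|u_i-u_i'-6p\varphi_i\|<p\rho$. The points
\[
y_0=\frac1p\sum_{j=1}^pu_j',\qquad y_i=y_0+\frac{u_i-u_i'}p\quad(1\le i\le p)
\]
belong to $\mathcal K$ and satisfy $\|y_i-y_0-6\varphi_i\|<\rho$. After a small perturbation they belong to $\mathcal K_0$, with a common $\tau$. By \eqref{att}, $\|y_i^k-y_0^k-6\varphi_i\|\le6\rho$ for large $k$. Thus $\{y_0^k,\dots,y_p^k\}=y_0^k+6S'$ for a frame $S'$. This is a contradiction once $k\ge\tau$.
\fproof

\begin{theorem}[Necessary condition]\label{nec}
Assume \eqref{geo}. Let $g\in\mathcal G_q$, $1\le q<2$, satisfy $\int^\infty r\,g(r)^{-2}dr<\infty$, and let $T>0$. Then there is a finite set $S_*$ of nonnegative functions in $C_c^\infty(D)$ with the following properties.
\begin{description}
\item[(i)] For some $S_*$-valued $\phi$, equation \eqref{eq} with $F=g(|\overline z|)$ has no bounded solution.
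\item[(ii)] For some $S_*$-valued $\phi$ and some deterministic function $n:[0,T]\to[1,\infty)$, equation \eqref{eq} with $F=g(|\overline z|\wedge n(t))$ has no solution, bounded or not.
\end{description}
\end{theorem}

\dproof
(i) Choose a frame $S_0\subset C_c^\infty(D)$, and $\psi\in C_c^\infty(D)$ with $\psi+S_0\subset H_+$. For a large number $M_0\ge R_*$, put
\[
S_*=M_0(\psi+S_0),\qquad M_j=6^jM_0.
\]
The function $M(R)$ is continuous, tends to infinity, and is at most $R$ for large $R$. So there are $R_j\ge M_j$ with $M(R_j)=M_j$.

By Lemma \ref{amp}, (R1), (R3) and (R4), we find inductively frames $S_j$, points $y_j$ and times $0=t_0\le t_1\le\cdots$ such that
\begin{equation}\label{iter}
y_j+M_jS_j\subset\mathcal R_{t_j}(S_*),\qquad t_{j+1}-t_j\le\tau_*\eps(R_j).
\end{equation}
Since $\eps$ is nonincreasing,
\[
\sup_jt_j\le\tau_*\sum_{j\ge0}\eps(M_j)\le\frac{\tau_*}{\log6}\int_{M_0/6}^\infty\frac{r\,dr}{g(r)^2}.
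\]
We fix $M_0$ so large that $\sup_jt_j\le T/2$.

Every frame has diameter at least $\|\varphi_1\|-\rho>0$. Hence $\mathcal R_{t_j}(S_*)$ contains a point of norm at least $c6^j$, with $c>0$ independent of $j$. After a shift of time we obtain bounded solutions $(Y_j,Z_j)$ of \eqref{free} on $[T-t_j,T]$ with
\[
Y_j(T)\in S_*,\qquad\|Y_j(T-t_j)\|\ge c6^j\quad\text{a.s.}
\]
The mild form shows that $Y_j\ge0$. So $(Y_j,Z_j,0)$ solves the reflected equation on this interval.

Take a partition of $\Omega$ into events $\Omega_j\in\mathcal F_{T/2}$, $j\ge1$, with $\mathbb P(\Omega_j)=1/(j(j+1))$, and put
\[
\phi=\sum_{j\ge1}\one_{\Omega_j}Y_j(T).
\]
Suppose that $(Y,Z,\eta)$ is a bounded solution of \eqref{eq}. Since $g(0)=0$, both $\one_{\Omega_j}(Y,Z,\eta)$ and $\one_{\Omega_j}(Y_j,Z_j,0)$ are bounded solutions on $[T-t_j,T]$, with the same terminal value. They coincide, by Lemma \ref{trunc} on that interval. Therefore
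\begin{equation}\label{blow}
\E\|Y(T-t_j)\|^2\ge\frac{c^236^j}{j(j+1)}\longrightarrow\infty,
\end{equation}
which is impossible.

(ii) Lemmas \ref{mix} and \ref{amp} use only that the functions $g_R$ are locally Lipschitz, vanish at $0$ and satisfy \eqref{gR}. The functions $g_R(r\wedge R)$ have the same properties, with larger $\delta_R\to0$. Under the scaling (R4) they correspond to the drivers $g(|\overline z|\wedge R^2)$.

Repeat the construction with these functions. Put $n(t)=R_j^2$ on $(T-t_{j+1},T-t_j]$, and $n(t)=1$ for the remaining $t$. The resulting driver is Lipschitz on each $[T-t_j,T]$, so uniqueness holds there among all solutions. Hence every solution would satisfy \eqref{blow}.
\fproof

\section{Application to logarithmic and power drivers}

Combining the two conditions, we obtain the main result.

\begin{theorem}[Integral test]\label{main}
Assume \eqref{geo} and let $T>0$.
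\begin{description}
\item[(a)] Let $g\in\mathcal G_q$, $1\le q<2$. Equation \eqref{eq} with $F=g(|\overline z|)$ has a bounded solution for every bounded $\phi\ge0$ if and only if \eqref{test} holds.
\item[(b)] Let $\ell$ be a modulus. Equation \eqref{eq} has a solution for every driver as in Section 2 with modulus $\ell$, and every bounded $\phi\ge0$, if and only if \eqref{osg} holds.
\end{description}
\end{theorem}

\dproof
(a) The driver has the modulus $\ell(r)=1+g(2r)/r$, which is comparable to $g(r)/r$ at infinity. Apply Theorems \ref{suff} and \ref{nec}(i).

(b) Sufficiency is Theorem \ref{suff}. Suppose that \eqref{osg} fails. Then $c(s)=\ell(\exp(s)-1)^{-2}$ is nonincreasing and integrable on $[0,\infty)$. Put
\[
\widetilde c(s)=2\int_0^1u\,c(su)du.
\]
This function is nonincreasing and integrable, $\widetilde c\ge c$, and $s^2\widetilde c(s)$ is nondecreasing. Hence $\widetilde\ell(r)=\widetilde c(\log(1+r))^{-1/2}$ is nondecreasing, slowly varying and at most $\ell(r)$.

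The function $g(r)=\int_0^r\widetilde\ell(s)ds\sim r\widetilde\ell(r)$ belongs to $\mathcal G_1$ and violates \eqref{test}. The driver of Theorem \ref{nec}(ii) for this $g$ satisfies \eqref{lip} with the modulus $\ell$.
\fproof

For example, under \eqref{geo} the driver
\[
F=|\overline z|\,\big(\log(3+|\overline z|)\big)^\gamma,\qquad\gamma\ge0,
\]
admits bounded solutions for all bounded $\phi\ge0$ exactly when $\gamma\le1/2$. For powers, the two proofs give matching bounds on the lifespan.

\begin{theorem}[Lifespan]
Assume \eqref{geo}, let $F=|\overline z|^q$ with $1<q<2$, and put $\varrho=2(q-1)/(2-q)$. There are $c,C>0$ such that the following holds for all large $M$.
\begin{description}
\item[(a)] If $T\le cM^{-\varrho}$, then \eqref{eq} has a bounded solution for every $\phi\ge0$ with $\|\phi\|\le M$ a.s.
\item[(b)] If $T\ge CM^{-\varrho}$, then for some such $\phi$ it has no bounded solution.
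\end{description}
\end{theorem}

\dproof
With $a=q-1$, inequality \eqref{energy} gives $u(t)^2\le M^2+C\int_t^Tu^{2+\varrho}ds$ for the truncated equations. Hence $u(0)\le2M$ if $T\le cM^{-\varrho}$, and Lemma \ref{trunc} gives (a).

In \eqref{iter} we now have $\eps(R_j)=M_j^{-\varrho}$, so $\sup_jt_j\le CM_0^{-\varrho}$. The elements of $S_*$ have norm at most $CM_0$. Taking $M_0$ to be a small fixed multiple of $M$ gives (b).
\fproof

The picture changes when the mean is taken over the whole lake. The equation can then be projected onto a scalar inequality, much as for the projectable systems of \cite{CN}.

\begin{theorem}\label{global}
Let $\theta\ge\diam D$ and $g\in\mathcal G_q$, $1\le q<2$. Then \eqref{eq} with $F=g(|\overline z|)$ has a unique bounded solution for every $T>0$ and every bounded $\phi\ge0$.
\end{theorem}

\dproof
As $g\ge0$, the truncated equations without reflection have nonnegative solutions, so $\eta^n=0$. Put $X=\langle Y^n,1\rangle\ge0$ and $z=\langle Z^n,1\rangle$. Then $GZ^n=z/V$.

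The functions $\psi_k=k(k-A)^{-1}1$ converge to $1$ in $H$ and satisfy $A\psi_k=k(\psi_k-1)\le0$. Testing the equation against them and letting $k\to\infty$, we find that
\[
X(t)+c\int_0^t(1+|z|^2)ds-\int_0^tz\,dB
\]
is nondecreasing, for a constant $c$ independent of $n$.

The It\^o formula for $\exp((2c+2)(X(t)+ct))$ now bounds $\E_t\int_t^T|z|^2ds$ by a constant independent of $n$. By the mild form,
\[
\|Y^n(t)\|\le\E_t\Big[\|\phi\|+C\int_t^T(1+|z|^2)ds\Big],
\]
so Lemma \ref{trunc} applies.
\fproof

\begin{remark}
{\rm The reflection is inactive in the construction of Theorem \ref{nec}, so the obstruction comes from the space-mean alone. Two questions remain open. We do not treat the radii $\theta<\diam D$ for which \eqref{geo} fails. For the time-independent driver $g(|\overline z|)$ we exclude only bounded solutions; unbounded ones are excluded for the driver of Theorem \ref{nec}(ii).}
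\end{remark}

\section{Convex sets that are stable under the space-mean drift}

In this section we prove Theorem \ref{convex}. We assume \eqref{geo} and $1\le q<2$, and we put
\[
N(w)=G|w|^q,\qquad\mathcal H=\text{the closure of }GH\text{ in }H.
\]
The map $w\mapsto|w|^q$ is Lipschitz from bounded subsets of $H$ to $L^1(D)$. Hence $N$ is continuous from $H$ to $\mathcal H\cap C(\overline D)$. By \eqref{geo} and connectedness, $D$ meets the sphere $\partial K(x)$ for every $x\in\overline D$.

\begin{lemma}\label{sep}
\begin{description}
\item[(a)] If $x\ne x'$ belong to $\overline D$ and $c,c'>0$, then $c\one_{K(x)}-c'\one_{K(x')}$ is not a.e.\ equal on $D$ to a continuous function.
\item[(b)] Let $\mathcal S\subset C(\overline D)$ be a linear space containing a function $e>0$. The uniformly closed span of $\{|\psi|^q:\psi\in\mathcal S\}$ contains $e^q\chi(\psi_1/e,\dots,\psi_j/e)$ for all $\psi_i\in\mathcal S$ and all continuous $\chi$. It equals $C(\overline D)$ if the functions $\psi/e$, $\psi\in\mathcal S$, separate points.
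\end{description}
\end{lemma}

\dproof
(a) A continuous version would take finitely many values, so it would be constant. If $|x-x'|>\theta$, the function equals $c$ near $x$ and $-c'$ near $x'$. If $|x-x'|\le\theta$, the nonempty relatively open set $D\cap\partial K(x)$ contains a point outside $\partial K(x')$, and the function jumps there.

(b) We use the theorem of Leshno \textit{et al} \cite{LLPS}: if $f$ is continuous on $\R$ and is not a polynomial, then the functions $u\mapsto f(c_0+c\cdot u)$ span a dense subspace of $C(\R^j)$ for locally uniform convergence. Taking $f(s)=|s|^q$ and multiplying by $e^q$ gives the first claim. The second follows from the Stone--Weierstrass theorem.
\fproof

By (a), the functions $G\varphi/G1$, $\varphi\in H$, separate the points of $\overline D$. Moreover $\mathcal H$ is infinite-dimensional. Otherwise it would equal $GH\subset C(\overline D)$, whereas it contains every $\one_{K(x)}$.

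We now choose the frames. The sharp edge of the averaging kernel turns approximate separation of points into exact separation. This is why errors do not accumulate in \eqref{iter}.

\begin{lemma}\label{rigid}
There are $\varphi_1,\dots,\varphi_p\in H$ and $0<\rho<\|\varphi_1\|$ with the following property. If $\|v_i-\varphi_i\|\le\rho$ for all $i$, and $E\subset\mathcal H$ is a closed subspace which contains $Gv_1,\dots,Gv_p$ and satisfies $N(E)\subset E$, then $E=\mathcal H$.
\end{lemma}

\dproof
For each $x\in\overline D$ and each unit vector $\omega$, there is a unit vector $\omega'$ with $x+\theta\omega'\in D$ and $\omega\cdot\omega'\ne0$. Both conditions are open in $(x,\omega)$. By compactness we can always achieve $|\omega\cdot\omega'|\ge c$, for a fixed $c\in(0,1]$. Put $\delta=c\theta/2$.

Let $\varphi_1=1$. By compactness we can choose $\varphi_2,\dots,\varphi_p$ so that the functions $G\varphi_i/G1$ separate all pairs of points at distance at least $\delta$. If $\rho$ is small, then $e=Gv_1$ is positive on $\overline D$, and for some $\gamma>0$ the map $\Psi=(Gv_i/e)_{i\le p}$ satisfies
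\[
|\Psi(x)-\Psi(x')|\ge\gamma\quad\text{whenever }|x-x'|\ge\delta.
\]
For $z\in\overline D$ put $\chi_z=e^q(\gamma-|\Psi-\Psi(z)|)^+$. This function is positive at $z$ and vanishes outside the ball of radius $\delta$ about $z$. By Lemma \ref{sep}(b), $G\chi_z$ belongs to $\mathcal S=E\cap C(\overline D)$.

Suppose that $x\ne x'$ are not separated by the functions $\psi/e$, $\psi\in\mathcal S$. Then $|x-x'|<\delta$. Since $2\delta\le\theta$, we have $G\chi_x(x)=G\chi_x(x')>0$. It follows that $e(x)=e(x')$, and therefore
\begin{equation}\label{equal}
\int_D\big(\one_{K(x)}-\one_{K(x')}\big)\chi_z\,dy=0\quad\text{for all }z\in\overline D.
\end{equation}

Take $\omega=(x'-x)/|x'-x|$ and $z=x+\theta\omega'\in D$ as above. The distance from $z$ to the hyperplane bisecting $x$ and $x'$ is at least $c\theta-\delta/2>\delta$. So $\one_{K(x)}-\one_{K(x')}$ does not change sign on the support of $\chi_z$. Since $z\in\partial K(x)\setminus\partial K(x')$, it is nonzero on a set of positive measure in every neighbourhood of $z$. This contradicts \eqref{equal}.

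By Lemma \ref{sep}(b), $E$ therefore contains $GC(\overline D)$, which is dense in $\mathcal H$.
\fproof

For a closed convex set $\mathcal X\subset H$ and $y\in\mathcal X$, the tangent cone and the recession cone are
\[
\Tan(\mathcal X,y)=\text{closure of }\bigcup_{j\ge1}j(\mathcal X-y),\qquad\rec\mathcal X=\bigcap_{j\ge1}j^{-1}(\mathcal X-y).
\]
The latter does not depend on $y$. Let $\pi$ be the nearest-point projection onto $\mathcal X$. We use two elementary facts.
\begin{description}
\item[(P1)] The vector $u-\pi(u)$ has nonpositive inner product with every element of $\Tan(\mathcal X,\pi(u))$. If $u(s)$ is a Lipschitz curve, then so is $\pi(u(s))$, and $\pm\frac d{ds}\pi(u(s))\in\Tan(\mathcal X,\pi(u(s)))$ for a.e.\ $s$.
\item[(P2)] If $w\in\Tan(\mathcal X,y)$ for all $y\in\mathcal X$, then $w\in\rec\mathcal X$.
\end{description}
For (P2), note that $y+w-\pi(y+w)$ is a sum of two tangent vectors at $\pi(y+w)$. By (P1) it vanishes.

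\begin{definition}
Fix $c_0,C_0>0$. A nonempty closed convex set $\mathcal X\subset H$ is \emph{stable} if
\[
\dist\big(y+tN(w),\mathcal X\big)\le C_0t^2\|w\|^{2q-1}
\]
whenever $y\pm w\in\mathcal X$, $t>0$ and $t\|w\|^{q-1}<c_0$.
\end{definition}

This is a deterministic analogue of the viability property of Buckdahn \textit{et al} \cite{BQR}.

\begin{lemma}\label{stable}
Stability is preserved by translations, positive dilations, closures of directed unions and nonempty decreasing intersections. If $\mathcal X$ is stable, then so are its tangent cones and its recession cone, and
\begin{equation}\label{tan}
\pm w\in\Tan(\mathcal X,y)\quad\Longrightarrow\quad N(w)\in\Tan(\mathcal X,y).
\end{equation}
Moreover, $N$ maps the closed span of $\mathcal X-\mathcal X$ into itself.
\end{lemma}

\dproof
Translations are immediate, dilations follow from the homogeneity of $N$, and unions from its continuity. For a decreasing sequence of closed convex sets, weak compactness shows that the distance to the intersection is the limit of the distances. This proves the first statement, and hence the stability of the two cones.

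If $\pm w$ lie in a stable cone, then $tN(w)$ is at distance $O(t^2)$ from it. Dividing by $t$ gives \eqref{tan}.

Applying \eqref{tan} at midpoints, we see that $N$ maps $\mathcal X-\mathcal X$ into its closed span. The positive multiples of this symmetric convex set fill its span, and the last claim follows by continuity.
\fproof

In the next proof, the surjectivity of outward maps goes back to Halpern and Bergman \cite{HB}. The covering argument is the one used for compact invariant sets, as in Ma\~n\'e \cite{M}.

\begin{lemma}\label{finite}
A bounded stable set is finite-dimensional.
\end{lemma}

\dproof
Let $\mathcal X$ be bounded and stable, with more than one point. We first show that it has a sharp corner. Let $u_0$ be a large positive constant function, and let
\[
\mathcal O=\{u\in H:\|G(u-u_0)\|_\infty\le1\}.
\]
Since $\mathcal X$ is bounded and $\min G1>0$, we have $G(u-\pi(u))>0$ on $\overline D$ for all $u\in\mathcal O$.

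Let $u(s)$ be a segment in the convex set $\mathcal O$, and put $w=\frac d{ds}\pi(u(s))$. By (P1) and \eqref{tan},
\[
0\ge\langle u-\pi(u),N(w)\rangle=\int_DG(u-\pi(u))\,|w|^qdx\quad\text{for a.e. }s.
\]
Hence $w=0$ for a.e.\ $s$, and $\pi$ takes a single value $y^*$ on $\mathcal O$.

Put $\nu=u_0-y^*$ and $\mathcal C_*=-\Tan(\mathcal X,y^*)$. By (P1), $\langle\nu+\varphi,w\rangle\ge0$ whenever $w\in\mathcal C_*$ and $\|G\varphi\|_\infty\le1$. Thus
\[
|\langle\varphi,w\rangle|\le\|G\varphi\|_\infty\langle\nu,w\rangle;\qquad\varphi\in H,\ w\in\mathcal C_*.
\]
So the closed convex set $\Sigma=\{w\in\mathcal C_*:\langle\nu,w\rangle=1\}$ generates $\mathcal C_*$ and is bounded. On $\Sigma$ we have $\|(I-Q_j)w\|\le\|G(I-Q_j)\|_{H\to C(\overline D)}$. By \eqref{comp}, $\Sigma$ is compact. Since $\mathcal X\subset y^*-\mathcal C_*$, it suffices to show that $\Sigma$ is finite-dimensional.

The function $\langle\nu,N(w)\rangle=\int_DG\nu\,|w|^qdx$ has a positive minimum on $\Sigma$. Put
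\[
\Theta(w)=\frac{N(w)}{\langle\nu,N(w)\rangle};\qquad w\in\Sigma.
\]
Let $w\in\Sigma$. Applying \eqref{tan} to the stable cone $-\mathcal C_*$ at the point $-w$, we get $-N(w)\in\Tan(\mathcal C_*,w)$. This cone is the closure of $\mathcal C_*+\R w$, and the linear map $u\mapsto u-\langle\nu,u\rangle w$ sends it into $\Tan(\Sigma,w)$. Therefore
\[
w-\Theta(w)\in\Tan(\Sigma,w).
\]

Let $u\in\Sigma$, and let $\pi_\Sigma$ be the projection onto $\Sigma$. By Schauder's theorem, $w\mapsto\pi_\Sigma(w+u-\Theta(w))$ has a fixed point $w\in\Sigma$. At this point the vector $u-\Theta(w)=(u-w)+(w-\Theta(w))$ is both normal and tangent to $\Sigma$, so it vanishes. We conclude that $\Sigma\subset\Theta(\Sigma)$.

Finally, $\Theta$ is the composition of a Lipschitz map $\Sigma\to L^1(D)$ with the compact operator $G:L^1(D)\to H$. So there is an integer $k$ such that, for every $r>0$, the image of a set of diameter at most $r$ is covered by $k$ sets of diameter at most $r/2$. Since $\Sigma\subset\Theta(\Sigma)$, induction shows that $\Sigma$ is covered by $k^j$ sets of diameter at most $2^{-j}\diam\Sigma$. Hence $\Sigma$ contains no simplex of dimension greater than $\log_2k$.
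\fproof

\noindent\textbf{Proof of Theorem \ref{convex}.}
Take $\varphi_i$ and $\rho$ from Lemma \ref{rigid}, and let $\mathcal X$ be the closure of $G\mathcal K$. It contains $0$, and it is stable by \eqref{stabK}. By Lemmas \ref{stable} and \ref{rigid}, its closed span is $\mathcal H$. By Lemma \ref{finite} it is unbounded.

\medskip\noindent\textbf{Step 1: a positive direction.}
Take $u_k\in G\mathcal K$ with $\|u_k\|\to\infty$. For $\varphi\in H_+$ we have $\|G\varphi\|\le C\langle G\varphi,1\rangle$. Since $\mathcal K\subset\conv S+H_+$, any weak limit point of $u_k/\|u_k\|$ is nonzero. It belongs to $\mathcal C=\rec\mathcal X$.

Let $\Lambda\ne\{0\}$ be the closed span of $\mathcal C$. By Lemma \ref{stable}, $N(\Lambda)\subset\Lambda$. The continuous function $N(w)$ is positive at all points at distance less than $\theta$ from the essential support of $w$. As $\overline D$ is compact and connected, some iterate of $N$ maps a nonzero element of $\Lambda$ to a continuous function $e\in\Lambda$ with $e>0$ on $\overline D$.

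Let $\mathcal Y$ be the closure of $\mathcal X-\mathcal C$. The translates $\mathcal X-c$, $c\in\mathcal C$, form a directed family, so $\mathcal Y$ is stable. We have $\mathcal X\subset\mathcal Y\subset\mathcal H$ and $\mathcal Y+\Lambda=\mathcal Y$. Since $\mathcal X+\mathcal C=\mathcal X$, the set $\mathcal Y-\mathcal Y$ lies in the closure of $\mathcal X-\mathcal X$.

\medskip\noindent\textbf{Step 2: linearisation.}
Put $G_ew=G(e^{q-1}w)$. This operator is compact, its range is $GH$, and it is self-adjoint for the equivalent inner product $\langle u,w\rangle_e=\int_Duw\,e^{q-1}dx$.

Suppose that $\pm w\in\Tan(\mathcal Y,y)$. This convex cone contains $\pm e$ and $\pm N(e)$. By \eqref{tan} it contains $N(e\pm tw)-N(e)$. Dividing by $qt$ and letting $t\downarrow0$, we obtain
\begin{equation}\label{lintan}
\pm w\in\Tan(\mathcal Y,y)\quad\Longrightarrow\quad\pm G_ew\in\Tan(\mathcal Y,y).
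\end{equation}

\medskip\noindent\textbf{Step 3: a product structure.}
We use an invariant region argument, in the spirit of Chueh \textit{et al} \cite{CCS}. Let $y,y'\in\mathcal Y$, and let $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$. Define, by functional calculus,
\[
u(t,s)=y+\chi(s+tG_e)(y'-y);\qquad t\in[0,1],\ s\in\R.
\]
Then $\partial_tu=G_e\partial_su$, $u(0,s)\in\mathcal Y$, and $u(t,s)=y$ for large $|s|$.

Let $\pi$ be the projection onto $\mathcal Y$ for $\langle\cdot,\cdot\rangle_e$, and put $\nu=u-\pi(u)$. Then
\[
\frac d{dt}\,\frac12\int_\R\langle\nu,\nu\rangle_eds=\int_\R\langle\nu,G_e\partial_s\nu\rangle_eds+\int_\R\langle\nu,G_e\partial_s\pi(u)\rangle_eds.
\]
The first integrand on the right is $\frac12\partial_s\langle\nu,G_e\nu\rangle_e$, so its integral is zero. The second integrand vanishes a.e., by (P1) and \eqref{lintan}. Hence $\nu=0$, and in particular $u(1,0)\in\mathcal Y$.

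Let $\mu\ne0$ be an eigenvalue of $G_e$, with eigenspace $E_\mu$ and spectral projection $\Pi$. As $\mu$ is isolated, we may choose $\chi$ with $\chi(G_e)=\Pi$. We get $(I-\Pi)y+\Pi y'\in\mathcal Y$ for all $y,y'\in\mathcal Y$. Since $0\in\mathcal Y$, this means that
\begin{equation}\label{prod}
\mathcal Y=\Pi\mathcal Y+(I-\Pi)\mathcal Y,\qquad\Pi\mathcal Y=\mathcal Y\cap E_\mu.
\end{equation}

\medskip\noindent\textbf{Step 4: the other modes drive $E_\mu$.}
Let $u,u'\in(I-\Pi)\mathcal Y$, $c\in\R$ and $w=u-u'+ce$. By \eqref{prod}, for every $y\in\Pi\mathcal Y$ the vectors $\pm w$ are tangent to $\mathcal Y$ at $y+(u+u')/2$. By \eqref{tan}, $\Pi N(w)\in\Tan(\Pi\mathcal Y,y)$. Now (P2) gives
\begin{equation}\label{pump}
\Pi N(w)\in\rec(\Pi\mathcal Y)\subset\rec\mathcal Y.
\end{equation}
The closed span of $\mathcal Y$ is $\mathcal H$. By homogeneity and continuity, \eqref{pump} therefore holds for all $w$ in
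\[
\mathcal S=(I-\Pi)GH+\R e\subset C(\overline D).
\]

We claim that the functions $w/e$, $w\in\mathcal S$, separate points. Let $(e_i)$ be an orthonormal basis of $E_\mu$ for $\langle\cdot,\cdot\rangle_e$. It is finite and consists of continuous functions, and
\[
(I-\Pi)G\varphi(x)=\Big\langle\varphi,\ V^{-1}\one_{K(x)}-\mu\sum_ie_i(x)e_i\Big\rangle.
\]
If $x\ne x'$ were not separated, then $\one_{K(x)}/e(x)-\one_{K(x')}/e(x')$ would be a.e.\ equal to a continuous function. This contradicts Lemma \ref{sep}(a).

By Lemma \ref{sep}(b), $N(\mathcal S)$ spans a dense subspace of $\mathcal H$. So $\Pi N(\mathcal S)$ spans $E_\mu$. By \eqref{pump}, the linear space $\rec\mathcal Y-\rec\mathcal Y\subset\mathcal Y-\mathcal Y$ contains every $E_\mu$ with $\mu\ne0$, and so it is dense in $\mathcal H$. In view of Step 1, $G(\mathcal K-\mathcal K)$ is dense in $\mathcal H$.

\medskip\noindent\textbf{Step 5: removing $G$.}
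The set $\mathcal D=\frac12(\mathcal K-\mathcal K)$ is convex and symmetric. Given $w\in\mathcal H$, choose $u_j\in\mathcal D$ with $\|Gu_j-jw\|\le1$. For large $j$ we may apply \eqref{stabK} with $v=u_j$ and $t=2j^{-q}$. This gives
\begin{equation}\label{lift}
\dist\big(|Gu_j/j|^q,\mathcal D\big)=O(1/j).
\end{equation}
Now $|Gu_j/j|^q\to|w|^q$ in $L^1(D)$. So the $L^1$-closure of $\mathcal D$ contains the cone $\{|w|^q:w\in\mathcal H\}$. Being convex and symmetric, it contains the span of this cone. By Lemma \ref{sep}(b), applied to $GH$, the set $\mathcal D$ is dense in $L^1(D)$.

Consequently, for $w\in GH$ we can choose $u_j\in\mathcal D$ with $\|Gu_j-jw\|_\infty\le1$. Then $|Gu_j/j|^q\to|w|^q$ uniformly, and \eqref{lift} shows that $|w|^q$ lies in the $H$-closure of $\mathcal D$. The same argument as before now shows that $\mathcal D$ is dense in $H$.
\fproof

\end{document}
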